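# Optimal Convergence Rates of a Power Penalty Method for Bounded Monotone Complementarity Problems with Almost Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the power penalty method of Wang and Yang for the bounded Nonlinear Complementarity Problem (NCP) with mapping $f-q$, penalty parameter $\lambda$ and power $1/k$. For a $\gamma$-Hölder continuous and $\xi$-monotone $f$, their error bounds for the solution and the multiplier are of orders $\lambda^{-k/(\xi-\gamma)}$ and $\lambda^{-k\gamma/(\xi-\gamma)}$. Assuming only that $f$ is monotone and locally $\gamma$-Hölder continuous, we prove the orders $\lambda^{-k(1+\gamma)/2}$ and $\lambda^{-k\gamma}$. These hold in the mean over bounded sets of loads $q$ and, up to a factor $(\log\lambda)^2$, for almost every $q$. Both exponents are optimal, and for $\gamma<1$ the exceptional null set cannot be omitted. If the position of the box is also generic, the order $\lambda^{-k}$ holds for every continuous monotone $f$.

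**Keywords.** Bounded nonlinear complementarity problems, Power penalty methods, Optimal convergence rates, Monotone mappings, Generic data.

**AMS subject classifications.** 90C33, 65K15, 47H05, 90C31.

## 1 Introduction

Bounded complementarity problems describe equilibria confined between two obstacles. They arise, for instance, from the discretization of double obstacle problems in mechanics and finance (see [7] for the general theory). The mapping usually has the form $f-q$, where $f$ represents the system and the vector $q$ is the load applied to it.

A power penalty method replaces such a problem by an equation containing the term $\lambda[z]_+^{1/k}$. Methods of this kind were analysed for American options in [16], and for finite-dimensional linear and nonlinear problems in [14, 8]. Wang and Yang [15] treated the bounded NCP. For a $\gamma$-Hölder continuous and $\xi$-monotone $f$, their main theorem bounds the errors in the solution $x$ and the multiplier $y$ by
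$$\|x_\lambda-x\|=O(\lambda^{-k/(\xi-\gamma)}),\qquad \|y_\lambda-y\|=O(\lambda^{-k\gamma/(\xi-\gamma)}),\tag{1.1}$$
where necessarily $\xi\ge2$ (see Remark 2.1). Related methods have been studied for uniform $\xi$-$P$ functions [13], for strongly monotone mappings on a box [9], and for double obstacle problems with $M$-matrices [17]. Each of these analyses rests on an assumption that forces the solution to be unique and stable.

In this paper we drop $\xi$-monotonicity and raise both exponents, at the cost of a null set of loads. For a monotone and locally $\gamma$-Hölder continuous $f$, our main result (Theorem 3.2) gives
$$\|x_\lambda-x\|=O(\lambda^{-k(1+\gamma)/2}),\qquad \|y_\lambda-y\|=O(\lambda^{-k\gamma})\tag{1.2}$$
in the mean over bounded sets of loads, and for almost every load up to a factor $(\log\lambda)^2$. Both exponents are strictly larger than those in (1.1) unless $(\gamma,\xi)=(1,2)$. For $\gamma=1/2$ and $\xi=2$, for example, $2k/3$ and $k/3$ become $3k/4$ and $k/2$. The new exponents are optimal even for gradients of strongly convex functions. Some loads must be excluded, since for $\gamma<1$ we show that (1.1) can be attained at a particular load.

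We add two complementary results. First, (1.1) holds at any given load if $\xi$-monotonicity is weakened to monotonicity and an error bound. Second, for a merely continuous monotone $f$ the order is $\lambda^{-k}$ for almost every load and shift of the box.

Generic stability under perturbations of both the objective and the constraints is a familiar theme (cf. [6]). For monotone mappings the basic tools are differentiability almost everywhere [10] and bounded variation [1]; see also [4] for oscillation estimates for convex functions. These tools give our result for a generically shifted box quickly. They do not give (1.2), because problems with a fixed box form a null set among all shifted problems. The main step is Lemma 3.2, which controls the effect of a small shift starting from *any* position of the box. We are not aware of an earlier version of that lemma or of (1.2).

Section 2 states the problem and collects properties of its solution map. Section 3 contains the convergence analysis. Section 4 gives the examples which show that the results are sharp.

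## 2 The bounded nonlinear complementarity problem and its solution map

Let $b<0$ be a vector in $\mathbb R^n$, let $\mathcal B=\{x:b\le x\le0\}$, and let $\Pi$ be the projection onto $\mathcal B$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the unit vectors. Powers and positive parts of vectors are taken componentwise. For $f:\mathbb R^n\to\mathbb R^n$ and $q\in\mathbb R^n$, put
$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad w(z)=\begin{pmatrix}f(x)-q+y\\ b-x\end{pmatrix}.$$
The problem of [15], with the load displayed, is the following.

**Problem 2.1** *Find $z\in\mathbb R^{2n}$ such that $w(z)\le0$, $z\le0$ and $z^\top w(z)=0$.*

We use two assumptions.

**H1.** $f$ is continuous and monotone, i.e., $(x-x')^\top(f(x)-f(x'))\ge0$ for all $x,x'$.

**H2.** $f$ is Hölder continuous with exponent $\gamma\in(0,1]$ on bounded sets.

Assumption H1 holds throughout. Under H2, $\beta$ denotes a Hölder constant of $f$ on the set of points within distance $2$ of $\mathcal B$.

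**Remark 2.1** In [15], $f$ is $\gamma$-Hölder continuous on all of $\mathbb R^n$ and satisfies
$$(x-x')^\top(f(x)-f(x'))\ge\alpha\|x-x'\|^\xi\tag{2.1}$$
with $\alpha>0$ and $\xi\in(1,2]$. Applying (2.1) to $N$ equal parts of a segment replaces $\alpha$ by $\alpha N^{2-\xi}$, so $\xi<2$ is impossible. Distant points then force $\gamma=1$. Read literally, [15] therefore covers Lipschitz continuous, strongly monotone mappings. We compare our results with the wider reading in which both conditions are local and $\xi\ge2$. In either reading, the bounds of [15, Theorem 3.2] reduce to (1.1).

For $q,a\in\mathbb R^n$, let $X(q,a)$ be the set of $x\in\mathcal B$ satisfying
$$(v-x)^\top(f(x+a)-q)\ge0\quad\text{for all }v\in\mathcal B.\tag{2.2}$$
The vector $a$ represents a shift of the box. The set $X(q,a)$ is nonempty because $\mathcal B$ is compact and convex [7], and $X$ has a closed graph. Checking each component shows that $z$ solves Problem 2.1 if and only if
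$$x\in X(q,0),\qquad y=-[f(x)-q]_+.\tag{2.3}$$
Define a set-valued mapping on $\mathbb R^{2n}$ by
$$T(q,a)=\{(x+a,\ f(x+a)-q):x\in X(q,a)\}.$$
It is bounded on bounded sets, and it has the following standard property of primal-dual solution maps.

**Lemma 2.1** *The mapping $T$ is monotone. In particular, $X(\cdot,a)$ is monotone for each $a$.*

PROOF. Take two points of the graph, put $G=f(x+a)-q$, and denote differences by $\Delta$. By H1, $(\Delta G+\Delta q)^\top(\Delta x+\Delta a)\ge0$. The two inequalities (2.2) give $-\Delta G^\top\Delta x\ge0$. Adding, we get $\Delta q^\top(\Delta x+\Delta a)+\Delta a^\top\Delta G\ge0$. □

We use two known facts about a monotone set-valued mapping $A$ with nonempty values on all of $\mathbb R^m$.

**F1** (Mignot [10]; see also [1]). For almost every $p$, $A(p)$ is a single point $u$, and there is a matrix $M$ such that $u'=u+M(p'-p)+o(\|p'-p\|)$ as $p'\to p$, uniformly for $u'\in A(p')$.

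**F2** (Alberti and Ambrosio [1, Section 5]). $A$ is locally of bounded variation. Its variation on an open ball is bounded in terms of $m$, the radius, and a bound for $A$ on that ball. Hence, for a ball $D$ of radius $\sigma$ and $\|h\|\le\sigma$,
$$\int_D\|A(p+h)-A(p)\|\,dp\le C\|h\|,$$
where $C$ depends only on $m$, $\sigma$ and a bound for $A$ on the concentric ball of radius $3\sigma$.

By F1, for each fixed $a$ the set $T(q,a)$ is a single point for almost every $q$. We denote this point by $(U(q,a),G(q,a))$. In particular, Problem 2.1 has a unique solution for almost every $q$.

The next lemma is a quantitative form of the usual argument for the local boundedness of monotone mappings.

**Lemma 2.2** *Let $A$ be monotone on $\mathbb R^m$, let $p,u\in\mathbb R^m$ and $r_1,\dots,r_m>0$, and let $u^{\pm i}\in A(p\pm r_ie_i)$. If $u'\in A(p')$ and $|p'_i-p_i|\le r_i/(2m)$ for all $i$, then*
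$$\max_j r_j|u'_j-u_j|\le3\max_{\pm,i,j}r_j|u^{\pm i}_j-u_j|.$$

PROOF. Replace $A$ by $v\mapsto R(A(p+Rv)-u)$ with $R=\operatorname{diag}(r_i)$. We may then assume that $p=u=0$ and $r_i=1$, so that $\|p'\|_1\le1/2$. Choose $i$ and the sign with $\pm u'_i=\|u'\|_\infty$. Monotonicity gives
$$\tfrac12\|u'\|_\infty\le(\pm e_i-p')^\top u'\le(\pm e_i-p')^\top u^{\pm i}\le\tfrac32\|u^{\pm i}\|_\infty.\qquad\square$$

## 3 The penalty equation and its convergence analysis

Fix $k>0$. The penalty problem of [15] reads as follows.

**Problem 3.1** *For $\lambda>1$, find $z_\lambda=(x_\lambda,y_\lambda)\in\mathbb R^{2n}$ such that*
$$w(z_\lambda)+\lambda[z_\lambda]_+^{1/k}=0.\tag{3.1}$$

We first show that H1 suffices for solvability and convergence. The convergence argument follows the classical one for Yosida approximations [2].

**Theorem 3.1** *Problem 3.1 has a unique solution $z_\lambda$. It depends continuously on $q$ and converges to a solution of Problem 2.1 as $\lambda\to\infty$. Moreover,*
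$$[z_\lambda]_+=\lambda^{-k}(-w(z_\lambda))^k,\qquad\|[z_\lambda]_+\|\le c\lambda^{-k},\tag{3.2}$$
*where $c$ depends only on $n$, $k$, $b$ and an upper bound for $\|f-q\|$ on $\mathcal B$.*

PROOF. Equation (3.1) says that $y=q-f(x)-\lambda[x]_+^{1/k}$, $x\ge b$ and $[y]_+=\lambda^{-k}(x-b)^k$. Eliminating $y$, we obtain the equivalent conditions $x\ge b$, $F(x)\ge0$ and $(x-b)^\top F(x)=0$, where
$$F(x)=f(x)-q+\lambda[x]_+^{1/k}+\lambda^{-k}(x-b)^k.$$
On $\{x\ge b\}$ the mapping $F$ is continuous and strictly monotone. It is also coercive, since $(x-b)^\top(F(x)-F(b))\ge\lambda^{-k}\|x-b\|_{k+1}^{k+1}$. Hence there is exactly one solution [7].

Let $z$ be any solution of Problem 2.1, and put $m=-w(z)\ge0$ and $m_\lambda=-w(z_\lambda)=\lambda[z_\lambda]_+^{1/k}$. The mapping $w$ is monotone. Also $z^\top m=0$, $z^\top m_\lambda\le0$ and $z_\lambda^\top m_\lambda=[z_\lambda]_+^\top m_\lambda$. Therefore
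$$0\le(z_\lambda-z)^\top(m-m_\lambda)\le[z_\lambda]_+^\top(m-m_\lambda)=\lambda^{-k}(m_\lambda^k)^\top(m-m_\lambda).\tag{3.3}$$
Hölder's inequality gives $\|m_\lambda\|_{k+1}\le\|m\|_{k+1}$. Together with (2.3), this proves (3.2).

The bound on $w(z_\lambda)$ bounds first $x_\lambda$ and then $y_\lambda$, uniformly in $\lambda$ and locally uniformly in $q$. With uniqueness, this gives continuity in $q$. By (3.2), every cluster point of $z_\lambda$ as $\lambda\to\infty$ solves Problem 2.1. If $m'$ and $m''$ are the values of $-w$ at two cluster points, then (3.3) gives $((m')^k-(m'')^k)^\top(m'-m'')\le0$. Thus $m'=m''$, and the cluster points coincide because $w$ is injective. □

The penalized solution yields an exact solution for a slightly different load and a slightly shifted box.

**Lemma 3.1** *Put $G_\lambda=f(x_\lambda)-q+[y_\lambda]_+$. Then*
$$(x_\lambda,G_\lambda)\in T\big(q-[y_\lambda]_+,\,[x_\lambda]_+\big),\qquad y_\lambda=[y_\lambda]_+-[G_\lambda]_+.\tag{3.4}$$

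PROOF. Since $x_\lambda\ge b$, the point $\hat x=x_\lambda-[x_\lambda]_+$ lies in $\mathcal B$. By (3.1),
$$G_\lambda=[-y_\lambda]_+-\lambda[x_\lambda]_+^{1/k}.$$
The first term has a nonzero $i$th component only if $\hat x_i=b_i$, and the second only if $\hat x_i=0$. Hence $(v-\hat x)^\top G_\lambda\ge0$ for all $v\in\mathcal B$, and $[G_\lambda]_+=[-y_\lambda]_+$. These are the two assertions. □

By (2.3) and (3.4), every solution $(x,y)$ of Problem 2.1 satisfies
$$\|y_\lambda-y\|\le\|G_\lambda-(f(x)-q)\|+c\lambda^{-k}\le\|f(x_\lambda)-f(x)\|+2c\lambda^{-k}.\tag{3.5}$$

We now estimate the mean effect of a shift. Let $\mu$ be the probability measure on $\mathbb R^n$ whose density $\varphi(q)$ is proportional to $e^{-\|q\|}$, and write $\|F\|_\mu=\int\|F(q)\|\,d\mu(q)$. Then
$$|\varphi(q+h)-\varphi(q)|\le(e^{\|h\|}-1)\varphi(q).\tag{3.6}$$
In Lemmas 3.2–3.4, $C$ denotes constants depending only on $f$, $b$, $n$ and $\gamma$.

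The proof of the key lemma uses Robinson's normal map [12]. It exploits the fact, familiar from Steiner's volume formula, that a Jacobian determinant is a polynomial along an affine family of mappings. It ends with an iteration of Campanato type.

**Lemma 3.2** *Let H2 hold with $\gamma<1$. For $\|a\|,\|a'\|\le1$,*
$$\int(a-a')^\top\big(G(q,a)-G(q,a')\big)\,d\mu(q)\le C\|a-a'\|^{1+\gamma}.\tag{3.7}$$

PROOF. Suppose first that $f$ is smooth and strongly monotone. The constants below depend only on $n$, $\gamma$, $\beta$ and a bound for $f$ within distance $2$ of $\mathcal B$.

We may assume $a\ne a'$. Put $a_0=(a+a')/2$ and $e=(a-a')/\|a-a'\|$. For $x\in\mathcal B$ and $|t|\le1$, let
$$g_t(x)=f(x+a_0+te),\qquad\psi(x)=e^\top g_0(x).$$
For a continuous, strongly monotone $g$, let $x[g](q)$ be the solution of the variational inequality for $g-q$ on $\mathcal B$. Define
$$\Gamma(t)=\int e^\top g_t\big(x[g_t](q)\big)\,d\mu(q),\qquad\omega(S)=\Gamma(S)-\Gamma(-S).$$
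By Lemma 2.1, $\Gamma$ is nondecreasing. The left-hand side of (3.7) equals $2S\omega(S)$ for $S=\|a-a'\|/2$. It thus suffices to prove $\omega(S)\le CS^\gamma$ for all $S\in(0,1]$.

Fix such an $S$. For $|t|\le S$, introduce
$$\tilde g_t=\frac{S+t}{2S}\,g_S+\frac{S-t}{2S}\,g_{-S},\qquad\tilde\Gamma(t)=\int\psi\big(x[\tilde g_t](q)\big)\,d\mu(q).$$
The mapping $\tilde g_t$ is smooth and strongly monotone, and $\|\tilde g_t-g_0\|\le\beta S^\gamma$ on $\mathcal B$.

*Step 1: comparison of $\Gamma$ and $\tilde\Gamma$.* Let $t,\tau\in[-S,S]$, $x=x[\tilde g_t](q)$ and $x'=x[g_\tau](q)$. Apply H1 at the points $x+a_0\pm Se$ and $x'+a_0+\tau e$. Since $|e^\top g_{\pm S}(x)-\psi(x)|\le\beta S^\gamma$, we get
$$(x-x')^\top\big(g_{\pm S}(x)-g_\tau(x')\big)+(\pm S-\tau)\big(\psi(x)-e^\top g_\tau(x')\big)\ge-2\beta S^{1+\gamma}.$$
Average these two inequalities with the weights $(S\pm t)/(2S)$. The first term becomes $(x-x')^\top(\tilde g_t(x)-g_\tau(x'))$, which is nonpositive by the variational inequalities for $x$ and $x'$. The factor $\pm S-\tau$ becomes $t-\tau$. Integration in $q$ gives
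$$(t-\tau)\big(\tilde\Gamma(t)-\Gamma(\tau)\big)\ge-2\beta S^{1+\gamma}.\tag{3.8}$$

*Step 2: $\tilde\Gamma$ is close to a polynomial.* Let
$$N_t(\zeta)=\tilde g_t(\Pi\zeta)+\zeta-\Pi\zeta.$$
The equation $N_t(\zeta)=q$ has the unique solution $\zeta=x+q-\tilde g_t(x)$, where $x=x[\tilde g_t](q)$, and this solution satisfies $\Pi\zeta=x$. Hence $N_t$ is a Lipschitz bijection of $\mathbb R^n$.

Off the hyperplanes $\zeta_i=0$ and $\zeta_i=b_i$, the determinant $\det N_t'(\zeta)$ is the principal minor of $\tilde g_t'(\Pi\zeta)$ indexed by $\{i:b_i<\zeta_i<0\}$. Here primes denote Jacobian matrices, and the empty minor is $1$. This determinant is positive, and it is a polynomial in $t$ of degree at most $n$ with coefficients bounded in $\zeta$. A change of variables gives
$$\tilde\Gamma(t)=\int\psi(\Pi\zeta)\,\varphi(N_t(\zeta))\det N_t'(\zeta)\,d\zeta,\qquad\int\varphi(N_t(\zeta))\det N_t'(\zeta)\,d\zeta=1.$$
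Define
$$P(t)=\int\psi(\Pi\zeta)\,\varphi(N_0(\zeta))\det N_t'(\zeta)\,d\zeta.$$
This integral converges because $N_0(\zeta)-\zeta$ is bounded, and $P$ is a polynomial of degree at most $n$. Since $\|N_t-N_0\|\le2\beta S^\gamma$, (3.6) yields
$$|P(t)-\tilde\Gamma(t)|\le(e^{2\beta S^\gamma}-1)\max_{\mathcal B}|\psi|\le CS^\gamma,\qquad|t|\le S.\tag{3.9}$$

*Step 3: iteration.* By (3.9) and by (3.8) with $\tau=\pm S$,
$$\Gamma(-S)-CS^\gamma\le P(t)\le\Gamma(S)+CS^\gamma,\qquad|t|\le S/2.$$
Markov's inequality [5] bounds the derivative of a polynomial of degree at most $n$, on an interval of length $S$, by $n^2/S$ times its oscillation. Thus
$$|P'(t)|\le n^2\big(\omega(S)+CS^\gamma\big)/S,\qquad|t|\le S/2.$$
For $0<\theta\le1/4$, use (3.8) with $(t,\tau)=\pm(2\theta S,\theta S)$, together with (3.9). This gives
$$\omega(\theta S)\le P(2\theta S)-P(-2\theta S)+C\theta^{-1}S^\gamma\le4n^2\theta\,\omega(S)+C\theta^{-1}S^\gamma.$$
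As $\gamma<1$, we can fix $\theta$ with $4n^2\theta\le\theta^\gamma/2$. The numbers $\omega_j=\theta^{-j\gamma}\omega(\theta^j)$ then satisfy $\omega_0\le C$ and $\omega_{j+1}\le\omega_j/2+C$, so they are bounded. Since $\omega$ is nondecreasing, $\omega(S)\le CS^\gamma$ on $(0,1]$.

*Step 4: general $f$.* Let $f_j(x)=(\rho_j*f)(x)+x/j$, where $\rho_j\ge0$ is a mollifier supported in the ball of radius $1/j$. These mappings are smooth and strongly monotone, and they converge to $f$ locally uniformly. Their suprema and Hölder constants within distance $2$ of $\mathcal B$ are bounded in $j$. They therefore satisfy (3.7) with a common constant.

For almost every $q$, both $X(q,a)$ and $X(q,a')$ are single points. By compactness of $\mathcal B$, the corresponding solutions for $f_j$ converge to these points. Dominated convergence gives (3.7) for $f$. □

Lemma 3.2 concerns only the component of $G$ along the shift. We recover the other components from second differences, by the summation used in Marchaud's inequality [5]. For $p=(h,a)$, write
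$$\Delta_pT(q)=T(q+h,a)-T(q,0)=(\Delta_pU(q),\Delta_pG(q)).$$
For $0<s\le1$, let
$$Q_s=\{(h,a):\|h\|\le s^{(1+\gamma)/2},\ \|a\|\le s\}.$$
The mapping $U(\cdot,0)$ takes its values in $\mathcal B$. Applying F2 to $X(\cdot,0)$ on equal balls centred at the points of $\mathbb Z^n$, and summing against the weight $\varphi$, we obtain
$$\|\Delta_{(h,0)}U\|_\mu\le C\|h\|\qquad\text{for }\|h\|\le1+\beta.\tag{3.10}$$

**Lemma 3.3** *Let H2 hold with $\gamma<1$. If $p=(h,a)\in Q_s$ and either $h=0$ or $a=0$, then*
$$\|\Delta_pU\|_\mu\le Cs^{(1+\gamma)/2},\qquad\|\Delta_pG\|_\mu\le Cs^\gamma.$$

PROOF. For arbitrary $p=(h,a)$ and $p'=(h',a')$ in $Q_s$, the function
$$E(p,p')=(p-p')^\top(\Delta_pT-\Delta_{p'}T)$$
is nonnegative by Lemma 2.1. Since $\|T(q,a)\|\le C(1+\|q\|)$, (3.6) shows that replacing $q$ by $q+h$ in the integrand changes $\int T(q,a)\,d\mu$ by at most $C\|h\|$. Using Lemma 3.2 and $s\le s^{(1+\gamma)/2}$, we find
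$$\int E(p,p')\,d\mu\le(h-h')^\top\int\big(U(q,a)-U(q,a')\big)\,d\mu+Cs^{1+\gamma}.$$
Add the same inequality for the pair $(-h,a)$, $(-h',a')$. The integrals on the right cancel, and both integrands on the left are nonnegative. Hence $\|E(p,p')\|_\mu\le Cs^{1+\gamma}$.

Next, we have the identity
$$p'^\top\Delta_pT+p^\top\Delta_{p'}T=E(p,0)+E(p',0)-E(p,p').$$
Suppose that $2p\in Q_s$. Subtract twice this identity from the same identity for $2p$. The terms containing $\Delta_{p'}T$ cancel, so
$$\|p'^\top(\Delta_{2p}T-2\Delta_pT)\|_\mu\le Cs^{1+\gamma}.$$
Taking $p'=(s^{(1+\gamma)/2}e_i,0)$ and $p'=(0,se_i)$, we obtain, whenever $2p\in Q_s$,
$$\|\Delta_{2p}U-2\Delta_pU\|_\mu\le Cs^{(1+\gamma)/2},\qquad\|\Delta_{2p}G-2\Delta_pG\|_\mu\le Cs^\gamma.\tag{3.11}$$

Now let $p\neq0$ be as in the statement, let $r=\|p\|$, and let $J\ge0$ be the largest integer with $2^Jr\le1$. Then
$$\Delta_pT=2^{-J}\Delta_{2^Jp}T-\sum_{j=1}^J2^{-j}\big(\Delta_{2^jp}T-2\Delta_{2^{j-1}p}T\big).$$
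The first term is bounded by $Cr$. Consequently, if a block of the $j$th bracket has norm at most $C(2^jr)^\nu$ for all $j$, with a fixed $\nu<1$, then that block of $\Delta_pT$ has norm at most $Cr^\nu$.

If $h=0$, apply (3.11) with $2^jr$ in place of $s$. This gives $\nu=(1+\gamma)/2$ for $U$ and $\nu=\gamma$ for $G$, and both estimates follow from $r\le s$.

If $a=0$, apply (3.11) with $(2^jr)^{2/(1+\gamma)}$ in place of $s$. This gives $\nu=2\gamma/(1+\gamma)<1$ for $G$, and $r^\nu\le s^\gamma$. The estimate for $U$ follows from (3.10). □

The perturbation in (3.4) depends on $q$, so we need a bound which is uniform over small perturbations.

**Lemma 3.4** *Let H2 hold. For each $s\in(0,1]$ there is a function $H_s\ge0$ with $\|H_s\|_\mu\le C$ such that, for almost every $q$,*
$$\|U'-U(q,0)\|\le s^{(1+\gamma)/2}H_s(q),\qquad\|G'-G(q,0)\|\le s^\gamma H_s(q)$$
*whenever $(U',G')\in T(q',a')$ and $\|(q'-q,a')\|\le s/(4n)$.*

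PROOF. Let $\gamma<1$ and $\delta=s^{(1+\gamma)/2}\ge s$. Apply Lemma 2.2 to $T$ at $(q,0)$, with $r_i=\delta$ in the first $n$ coordinates and $r_i=s$ in the others. It gives
$$\delta\|U'-U(q,0)\|+s\|G'-G(q,0)\|\le C\sum_p\big(\delta\|\Delta_pU(q)\|+s\|\Delta_pG(q)\|\big),$$
where $p$ runs over the $4n$ points $(\pm\delta e_i,0)$ and $(0,\pm se_i)$. Define $H_s(q)$ as the right-hand side divided by $s^{1+\gamma}$. Lemma 3.3 gives $\|H_s\|_\mu\le C$.

Let $\gamma=1$ and $x'=U'-a'$. By (2.2),
$$x'\in X(q'',0),\qquad q''=q'+f(x')-f(x'+a'),\tag{3.12}$$
and $\|q''-q\|\le(1+\beta)s/(4n)$. Apply Lemma 2.2 to $X(\cdot,0)$ with $r_i=(1+\beta)s$, and use (3.10). This bounds $\|x'-U(q,0)\|$ by a function of $q$ whose norm $\|\cdot\|_\mu$ is at most $Cs$. The assertion follows, since $\|U'-x'\|\le s$ and $\|G'-G(q,0)\|\le\beta\|U'-U(q,0)\|+s$. □

We can now prove the main result.

**Theorem 3.2** *Let H1 and H2 hold. Let $(x,y)$ be the solution of Problem 2.1, which is unique for almost every $q$, and let $(x_\lambda,y_\lambda)$ solve Problem 3.1.*

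*(i) For every $\sigma>0$ there is a constant $K$, depending only on $f,b,n,\gamma,k$ and $\sigma$, such that for all sufficiently large $\lambda$,*
$$\int_{\|q\|\le\sigma}\|x_\lambda-x\|\,dq\le\frac K{\lambda^{k(1+\gamma)/2}},\qquad\int_{\|q\|\le\sigma}\|y_\lambda-y\|\,dq\le\frac K{\lambda^{k\gamma}}.\tag{3.13}$$

*(ii) For almost every $q\in\mathbb R^n$ there is a constant $K(q)$ such that for all sufficiently large $\lambda$,*
$$\|x_\lambda-x\|\le\frac{K(q)(\log\lambda)^2}{\lambda^{k(1+\gamma)/2}},\qquad\|y_\lambda-y\|\le\frac{K(q)(\log\lambda)^2}{\lambda^{k\gamma}}.\tag{3.14}$$

PROOF. Choose $c$ so that (3.2) holds for all $\|q\|\le\sigma$. Fix $s\in(0,1]$. By Lemmas 3.1 and 3.4 and the first inequality in (3.5), for almost every such $q$ we have
$$\|x_\lambda-x\|\le s^{(1+\gamma)/2}H_s(q),\qquad\|y_\lambda-y\|\le s^\gamma H_s(q)+s,\tag{3.15}$$
simultaneously for all $\lambda$ with $4nc\lambda^{-k}\le s$.

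For (i), take $s=4nc\lambda^{-k}$ and integrate (3.15), noting that $\varphi$ has a positive minimum on the ball.

For (ii), the series $\sum_{j\ge1}j^{-2}H_{2^{-j}}$ is $\mu$-integrable. Hence $H_{2^{-j}}(q)=O(j^2)$ for almost every $q$. Use (3.15) with the value $s=2^{-j}$ for which $s/2<4nc\lambda^{-k}\le s$. Then $j=O(\log\lambda)$, and (3.14) follows for almost every $q$ in the ball. Finally, let $\sigma$ run through the positive integers. □

We do not know whether some logarithmic factor is needed in (3.14) when $\gamma<1$. For $\gamma=1$ it is not. Thus the rate of [15, Corollary 3.1] holds for almost every load without strong monotonicity.

**Corollary 3.1** *If $f$ is monotone and locally Lipschitz continuous, then $\|z_\lambda-z\|=O(\lambda^{-k})$ for almost every $q$.*

PROOF. By (3.2), (3.4) and (3.12), $x_\lambda-[x_\lambda]_+\in X(q'',0)$ with $q''=q+O(\lambda^{-k})$. Apply F1 to $X(\cdot,0)$ and then use (3.5). □

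At an individual load, (1.1) persists under an error bound which allows many solutions. The proof uses a proximal step in the manner of Brøndsted and Rockafellar [3].

**Theorem 3.3** *Let H1 and H2 hold, and fix $q$. Suppose that for some $\xi\ge2$ and $L>0$,*
$$\operatorname{dist}(x',X(q,0))\le L\|h\|^{1/(\xi-1)}\quad\text{for all small }h\text{ and all }x'\in X(q+h,0).\tag{3.16}$$
*Then (1.1) holds for a suitable solution $(x,y)$ of Problem 2.1, which may depend on $\lambda$.*

PROOF. Put $\varepsilon=\lambda^{-k}$, $\delta=\varepsilon^{1/(\xi-\gamma)}\ge\varepsilon$ and $\eta=\delta^{\xi-2}\le1$. Let $x'$ solve the variational inequality on $\mathcal B$ for the mapping $v\mapsto f(v)-q+\eta(v-x_\lambda)$. Then $x'\in X(q+h,0)$ with $h=\eta(x_\lambda-x')$. Lemma 2.1 and (3.4) give
$$(h+[y_\lambda]_+)^\top(x_\lambda-x')\le[x_\lambda]_+^\top\big(f(x_\lambda)-f(x')+[y_\lambda]_++h\big).$$
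The number $d=\|x_\lambda-x'\|$ is bounded, so $\eta d^2\le C\varepsilon(d^\gamma+\varepsilon)$, with $C$ independent of $\lambda$.

Thus either $d\le\varepsilon$ or $d^{2-\gamma}\le C\varepsilon/\eta=C\delta^{2-\gamma}$. In both cases $d\le C\delta$ and $\|h\|\le C\delta^{\xi-1}$. By (3.16), some $x\in X(q,0)$ satisfies $\|x_\lambda-x\|\le C\delta$. The bound for the corresponding $y$ follows from (3.5). □

If (2.1) holds on $\mathcal B$, adding the two variational inequalities gives $\alpha\|x'-x\|^\xi\le h^\top(x'-x)$, which implies (3.16). Hence Theorem 3.3 contains the rates of [15]. Condition (3.16) also holds with $\xi=2$ at every load when $f$ is piecewise affine, because polyhedral multifunctions are locally upper Lipschitz continuous [11].

Finally, we let the position of the box vary as well. Assumption H2 is then unnecessary.

**Theorem 3.4** *Let H1 hold, and consider Problems 2.1 and 3.1 with $f(\cdot+a)$ in place of $f$. For every $\sigma>0$,*
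$$\int_{\|(q,a)\|\le\sigma}\|z_\lambda-z\|\,dq\,da=O(\lambda^{-k}).$$
*For almost every $(q,a)$, the solution $z$ is unique and $\lambda^k(z_\lambda-z)$ has a finite limit. This limit is nonzero unless $x=b$.*

PROOF. Put $p=(q,a)$ and $p_\lambda=p+(-[y_\lambda]_+,[x_\lambda]_+)$. Lemma 3.1, applied to $f(\cdot+a)$, gives $u_\lambda=(x_\lambda+a,G_\lambda)\in T(p_\lambda)$. For almost every $p$ we have $T(p)=\{u\}$ by F1. Then $z$ is unique, and by (3.2) and (3.5),
$$\|p_\lambda-p\|\le c\lambda^{-k},\qquad\|z_\lambda-z\|\le\|u_\lambda-u\|+c\lambda^{-k},$$
with one constant $c$ for all $\|p\|\le\sigma$. Lemma 2.2 with $r_i=4nc\lambda^{-k}$, followed by F2 for $T$, gives the integral bound.

By Theorem 3.1, $\lambda^k[z_\lambda]_+\to(-w(z))^k$, so $\lambda^k(p_\lambda-p)$ converges. By F1, $\lambda^k(u_\lambda-u)$ converges for almost every $p$. Since $[\cdot]_+$ is piecewise linear, (2.3) and (3.4) show that $\lambda^k(z_\lambda-z)$ converges too. If $x_i>b_i$, then $y_i=0$ and $\lambda^ky_{\lambda,i}\to(x_i-b_i)^k>0$. □

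## 4 Sharpness of the results

We give two analytical examples with $n=3$ and $0<\gamma<1$. In both, $\varepsilon=\lambda^{-k}$.

**Example 1.** We show that neither exponent in Theorem 3.2 can be increased, even for the gradient of a strongly convex function.

Let $b=(-1,-1,-1)$, $t=x_1+x_3+1$, $s_j=4^{-j}$ and $\delta_j=s_j^{(1+\gamma)/2}$. Choose a smooth function $\chi$ with support in $(1,4)$ and equal to $1$ on $[2,3]$. Put
$$\Theta(t,x_2)=\sum_{j\ge1}\delta_j^2\,\chi(t/s_j)\sin(x_2/\delta_j),\qquad\phi(x)=\frac L2\|x\|^2+L[t]_+^{1+\gamma}+\Theta(t,x_2),$$
and let $f=\nabla\phi$.

The terms of $\Theta$ have disjoint supports in $0<t<1$, and $\Theta$ is continuously differentiable. For $t>0$,
$$\|\nabla\Theta\|\le Ct^\gamma,\qquad|\Theta_{tt}|\le Ct^{\gamma-1},\qquad|\Theta_{tx_2}|\le Ct^{(\gamma-1)/2},\qquad|\Theta_{x_2x_2}|\le C.$$
These bounds imply H2. Indeed, for two points $(t,x_2)$ at distance $r$, use the second derivatives if both have $t\ge r$, and the bound on $\nabla\Theta$ otherwise. They also show that, for large $L$, the Hessian of $\phi$ is at least $I$ off the plane $t=0$. As $\phi$ is continuously differentiable, $f$ is strongly monotone.

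Consider the open set of loads
$$\Omega=\{q:2^{1/k}<q_1<3^{1/k},\ -L<q_2<0,\ -2L<q_3<-L\}.$$
Since $f(x)=Lx$ when $t=0$, the solution for $q\in\Omega$ is $x=(0,q_2/L,-1)$, $y=(0,0,L+q_3)$. By Theorem 3.1 and (3.1), for large $\lambda$,
$$x_{\lambda,1}=(q_1^k+o(1))\varepsilon,\qquad-1<x_{\lambda,2}<0,\qquad x_{\lambda,3}=-1,\qquad0<y_{\lambda,2}<\varepsilon.$$

Take $\varepsilon=s_j$ with $j$ large. At $x_\lambda$ we then have $2<t/s_j<3$, and the second and third equations in (3.1) become
$$L(x_{\lambda,2}-x_2)+\delta_j\cos(x_{\lambda,2}/\delta_j)=-y_{\lambda,2},\qquad y_{\lambda,3}-y_3=-L(1+\gamma)t^\gamma.$$
Consequently,
$$(L+1)\frac{\|x_\lambda-x\|}{\varepsilon^{(1+\gamma)/2}}\ge\Big|\cos\frac{q_2}{L\delta_j}\Big|-\frac{s_j}{\delta_j},\qquad\frac{\|y_\lambda-y\|}{\varepsilon^\gamma}\ge L.\tag{4.1}$$
Here $s_j/\delta_j\to0$. By the Riemann–Lebesgue lemma, the mean of $\cos^2(q_2/(L\delta_j))$ over any subset of $\Omega$ of positive measure tends to $1/2$. Hence both quotients in (4.1) have a positive upper limit for almost every $q\in\Omega$.

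Moreover, on some subset of positive measure (4.1) holds for all $j$ beyond a common index. Integrating over that subset gives lower bounds of the same orders as (3.13) along this sequence of $\lambda$. Thus the exponents in (3.13) and (3.14) are optimal.

For $\gamma=1$ it suffices to take $f(x)=Lx$. Both $x_{\lambda,1}$ and $y_{\lambda,2}$ are then of exact order $\varepsilon$ on $\Omega$, whereas $x_1=y_2=0$.

**Example 2.** For every $\xi\ge2$ we construct an $f$ satisfying H2 and (2.1) for which both orders in (1.1) are attained at $q=0$.

Let $Wv=(-v_2,\ v_1-v_3,\ v_2)$. This linear map is skew-symmetric and has norm $\sqrt2$. With $r=\|v\|$, define
$$g(v)=\min\{1,[3-r]_+\}\,Wv+9\min\{2,[r-1]_+\}\,\frac vr,\qquad g(0)=0.$$
The mapping $g$ is bounded and Lipschitz continuous, and $g(v)=Wv$ for $r\le1$.

It is also monotone. For $2<r<3$, the symmetric parts of the Jacobians of its two terms are at least $-3\sqrt2\,I$ and $\frac92I$, respectively. At almost every other point they are zero and positive semidefinite, respectively.

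Let $b=(-2,-2,-2)$, $x^*=(0,-1,-2)$, $\delta_1=1/2$ and $\delta_{j+1}=\delta_j^{\xi/\gamma}$. With $v=x-x^*$, put
$$f(x)=(-1,0,1)+\|v\|^{\xi-2}v+\sum_{j\ge1}\delta_j^\gamma\,g(v/\delta_j).$$
The middle term satisfies (2.1) and the series is monotone, so $f$ satisfies (2.1). Over a distance $d$, the $j$th term of the series changes by at most $C\min\{\delta_j^\gamma,\delta_j^{\gamma-1}d\}$. Since $\delta_{j+1}\le\delta_j/2$, these changes sum to $O(d^\gamma)$, and H2 holds.

For $q=0$ the solution is $x^*$, with $y^*=(0,0,-1)$. Now let $v=x_\lambda-x^*$. By Theorem 3.1 and (3.1), for large $\lambda$,
$$v_1=(1+o(1))\varepsilon,\qquad v_3=0,\qquad f_2(x_\lambda)\le0,\qquad y_{\lambda,3}=-f_3(x_\lambda).$$
Take $\varepsilon=\kappa\delta_j^{\xi-\gamma}$. By Theorem 3.3, we can fix $\kappa>0$ so small that $\|v\|\le\delta_j$ for large $j$. The first $j$ terms of the series are then linear, and the remaining ones sum to $O(\delta_j^\xi)$. Thus
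$$f(x_\lambda)=(-1,0,1)+\|v\|^{\xi-2}v+M_jWv+O(\delta_j^\xi),\qquad M_j=\sum_{i\le j}\delta_i^{\gamma-1}\ge\delta_j^{\gamma-1}.$$
The second component gives
$$\delta_j^{\xi-2}|v_2|\ge M_jv_1-O(\delta_j^\xi)\ge(\kappa+o(1))\delta_j^{\xi-1}.$$
The third gives $|y_{\lambda,3}-y_3^*|\ge M_j|v_2|-O(\delta_j^\xi)$. Therefore
$$\|x_\lambda-x^*\|\ge(\kappa+o(1))\delta_j,\qquad\|y_\lambda-y^*\|\ge(\kappa+o(1))\delta_j^\gamma,\qquad\delta_j=(\varepsilon/\kappa)^{1/(\xi-\gamma)}.$$
Both orders in (1.1) are attained along this sequence, and (3.14) fails at $q=0$. Hence "almost every" cannot be replaced by "every" in Theorem 3.2(ii), even for a strongly monotone $f$.
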